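# A Short Convergence Proof for the Incremental Subgradient Method with Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Iiduka's incremental subgradient method, which minimizes a sum of continuous convex functions over the bounded set of common fixed points of finitely many nonexpansive mappings in a real Hilbert space. Its main convergence theorem says that, for vanishing and nonsummable step sizes, a subsequence of the iterates converges weakly to a solution. We derive this conclusion from one inequality, with no case distinction and no auxiliary lemma on real sequences, provided that the product of step size and subgradient tends to zero. This proviso is automatic in finite dimensions, and it is weaker than the boundedness of the subgradients on which the original proof relies. It cannot be dropped: an explicit example shows that the theorem as originally stated is false in infinite dimensions. When one function is strongly convex, the proviso is necessary and sufficient for strong convergence to the solution. For firmly nonexpansive mappings and bounded subgradients, we also recover the constant step-size estimates with one hypothesis fewer.

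**Keywords:** demiclosedness; fixed point constraint; incremental subgradient method; nonexpansive mapping; weak convergence

**AMS Subject Classification:** 65K05; 90C25; 47H09

## 1. Introduction

Many convex constraint sets are hard to project onto but easy to describe as fixed point sets. This leads to the following problem in a real Hilbert space $H$: given continuous convex functions $f^{(i)}\colon H\to\mathbb R$ and nonexpansive mappings $T^{(i)}\colon H\to H$ $(i\in\mathcal I:=\{1,\dots,I\})$,

$$\text{minimize } \sum_{i\in\mathcal I}f^{(i)}(x)\quad\text{subject to } x\in\bigcap_{i\in\mathcal I}\operatorname{Fix}(T^{(i)}).\tag{1}$$

Iiduka [7] approached (1), with firmly nonexpansive $T^{(i)}$ and bounded fixed point sets, by inserting Krasnosel'skiĭ–Mann steps into the incremental subgradient method [10]. His main result [7, Theorem 3.2] states that, if the step sizes satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then a subsequence of the iterates converges weakly to a solution.

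The proof in [7] uses two separate estimates, one for feasibility and one for the objective value. To make both effective along the same subsequence, it distinguishes whether or not the distances to the solutions are eventually monotone. It then uses Maingé's lemma [9] in the nonmonotone case and Opial's condition in both cases. The companion paper [8], on quasi-nonexpansive mappings, has the same two-case structure. These are the closest proofs known to us.

Both papers infer that the subgradients $g_n^{(i)}$ are bounded from the boundedness of the iterates (see [7, Lemma 3.1(i)]). This is valid in finite dimensions. In general, however, the subdifferential of a continuous convex function is only *locally* bounded [1]. The later paper [6, Example 3.1] explicitly asks for finite dimension or for a subdifferential that is bounded on bounded sets.

This paper makes three contributions.

The first is a short proof of the main theorem (Lemma 3.1 and Theorem 3.2). We keep the feasibility residual, *divided by the step size*, in the same inequality as the objective value. One limit inferior then selects a subsequence that is both asymptotically feasible and asymptotically optimal. The proof needs only nonexpansivity and the condition $\lambda_ng_n^{(i)}\to0$. It therefore gives the theorem exactly as stated in [7] when $H$ is finite-dimensional, and it covers every infinite-dimensional situation in which the proof in [7] is valid.

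The second is a counterexample (Section 4). Without some condition on the subgradients, Theorem 3.2 and Corollary 3.1 of [7] are false in every infinite-dimensional Hilbert space. Our extra condition is thus a needed correction to the statement.

The third is that the same computation gives the other two convergence results of [7]. These are strong convergence under strong convexity and $\lambda_ng_n^{(i)}\to0$ (Corollary 3.1), and the constant step-size bounds under firm nonexpansivity and bounded subgradients (Theorem 3.1).

The ingredients have precedents. Extracting a limit inferior from a divergent series of step sizes is the classical subgradient argument [10, 11], and it also appears in the first case of the proof in [7]. Replacing a subgradient bound by continuity at a solution goes back to Polyak [11] and Shor [13]. Saejung and Yotkaew [12] showed how a criterion on subsequences can replace Maingé's case distinction for Halpern-type iterations. The trapping argument in Corollary 3.1 is familiar from bilevel optimization [4, 5]. What we add is their combination into a direct proof for this method, together with the counterexample.

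Section 2 collects standard facts and the assumptions. Section 3 proves the basic inequality and treats constant (subsection 3.1) and diminishing (subsection 3.2) step sizes. The proof of the main theorem does not use subsection 3.1. Section 4 contains the counterexample, and Section 5 concludes.

## 2. Preliminaries

### 2.1 *Convex functions and nonexpansive mappings*

We write $\mathbb N=\{0,1,2,\dots\}$, and we use $\to$ and $\rightharpoonup$ for strong and weak convergence. The subdifferential of $h\colon H\to\mathbb R$ at $x$ is

$$\partial h(x):=\{s\in H: h(y)\ge h(x)+\langle s,y-x\rangle\ \ (y\in H)\}.$$

The function $h$ is *strongly convex* if $h-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. In that case $\frac\mu2\|y-x\|^2$ may be added to the right side of the subgradient inequality.

A mapping $T\colon H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *firmly nonexpansive* if $\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2$ for all $x,y$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$; it is firmly nonexpansive.

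We use the following textbook facts.

**Proposition 2.1** [2, Chapters 9 and 16]. *Let $h\colon H\to\mathbb R$ be continuous and convex.*

1. *$h$ is weakly lower semicontinuous.*
2. *$\partial h$ has nonempty values and is bounded on a neighborhood of each point. In particular, $h$ has a continuous affine minorant and is bounded below on bounded sets.*
3. *If $h$ is bounded on bounded sets, as is always the case when $\dim H<\infty$, then so is $\partial h$.*

**Proposition 2.2** [2, Chapter 4]. *Let $C$ be nonempty, closed, and convex, and let $T$ be nonexpansive.*

1. *$\|P_Cw-z\|^2+\|P_Cw-w\|^2\le\|w-z\|^2$ for all $w\in H$ and $z\in C$.*
2. *$\operatorname{Fix}(T)$ is closed and convex.*
3. *(Browder's demiclosedness principle [3].) If $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$, then $Tv=v$.*

### 2.2 *Assumptions, notation, and the problem*

**Assumption 2.1.** *For each $i\in\mathcal I$:*

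- (A1) *$X^{(i)}\subset H$ is bounded, closed, and convex;*
- (A2) *$T^{(i)}$ is nonexpansive, $\operatorname{Fix}(T^{(i)})\subset X^{(i)}$, and $X:=\bigcap_{j\in\mathcal I}\operatorname{Fix}(T^{(j)})\neq\emptyset$;*
- (A3) *$f^{(i)}\colon H\to\mathbb R$ is continuous and convex.*

These are the assumptions of [7], except that firm nonexpansivity is not required. We omit (A4) and (A5) of [7], which only describe who has access to which data. Put

$$f:=\sum_{i\in\mathcal I}f^{(i)},\qquad f^\star:=\inf_Xf,\qquad X^\star:=\{x\in X:f(x)=f^\star\}.$$

The problem is to find a point of $X^\star$. This set is nonempty because $X$ is weakly compact and $f$ is weakly lower semicontinuous.

## 3. Analysis of the Incremental Subgradient Method

**Algorithm 3.1** [7]. Choose $\alpha\in(0,1)$, step sizes $\lambda_n>0$, and $x_0\in H$, and put $\beta:=1-\alpha$. Given $x_n$, set $x_n^{(0)}:=x_n$ and compute, for $i=1,\dots,I$,

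$$
\begin{cases}
g_n^{(i)}\in\partial f^{(i)}\big(x_n^{(i-1)}\big),\\[2pt]
y_n^{(i)}:=T^{(i)}\big(x_n^{(i-1)}-\lambda_ng_n^{(i)}\big),\\[2pt]
x_n^{(i)}:=P_{X^{(i)}}\big(\alpha x_n^{(i-1)}+\beta y_n^{(i)}\big).
\end{cases}
$$

Then set $x_{n+1}:=x_n^{(I)}$.

We measure the $n$th cycle by its residual and by the objective values it encounters:

$$R_n:=\sum_{i\in\mathcal I}\Big(\alpha\big\|x_n^{(i)}-x_n^{(i-1)}\big\|^2+\beta\big\|x_n^{(i)}-y_n^{(i)}\big\|^2\Big),\qquad F_n:=\sum_{i\in\mathcal I}f^{(i)}\big(x_n^{(i-1)}\big).$$

By (A1), the sequences $(x_n^{(i)})_{n\in\mathbb N}$ $(0\le i\le I)$ are bounded. Hence $(F_n)_{n\in\mathbb N}$ is bounded below, by Proposition 2.1(2).

**Lemma 3.1.** *Under Assumption 2.1, for every $z\in X$ and $n\in\mathbb N$,*

$$\|x_{n+1}-z\|^2+R_n\le\|x_n-z\|^2+2\beta\lambda_n\Big(\sum_{i\in\mathcal I}f^{(i)}\big(z+\tfrac{\lambda_n}2g_n^{(i)}\big)-F_n\Big).\tag{2}$$

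*Proof.* Fix $i$ and abbreviate $u:=x_n^{(i-1)}$, $g:=g_n^{(i)}$, and $y:=y_n^{(i)}$. The function $\varphi(p):=\alpha\|p-u\|^2+\beta\|p-y\|^2$ differs from $\|p-(\alpha u+\beta y)\|^2$ by a constant. Proposition 2.2(1) therefore reads $\|x_n^{(i)}-z\|^2+\varphi(x_n^{(i)})\le\varphi(z)$. Summing over $i$ gives

$$\|x_{n+1}-z\|^2+R_n\le\|x_n-z\|^2+\beta\sum_{i\in\mathcal I}\Big(\big\|y_n^{(i)}-z\big\|^2-\big\|x_n^{(i-1)}-z\big\|^2\Big).\tag{3}$$

Since $T^{(i)}$ is nonexpansive and fixes $z$, each summand satisfies

$$\|y-z\|^2-\|u-z\|^2\le\|u-\lambda_ng-z\|^2-\|u-z\|^2=2\lambda_n\big\langle g,\ z+\tfrac{\lambda_n}2g-u\big\rangle.\tag{4}$$

By the subgradient inequality, the last inner product is at most $f^{(i)}(z+\frac{\lambda_n}2g)-f^{(i)}(u)$. This yields (2). ∎

### 3.1 *Constant step sizes*

**Assumption 3.1.** *Each $T^{(i)}$ is firmly nonexpansive, $\lambda_n=\lambda>0$ for all $n$, and the following constants are finite:*

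$$M_2:=\sup_{n,i}\|g_n^{(i)}\|^2,\qquad M_3:=\sup\{\|s\|:s\in\partial f^{(i)}(x_n),\ n\in\mathbb N,\ i\in\mathcal I\}.$$

Fix $x\in X$. As in [7], put

$$M_1:=\sup_{n,i}2\big|\langle y_n^{(i)}-x,g_n^{(i)}\rangle\big|,\qquad M_4:=\sup_{n,i}\big\|x_n^{(i-1)}-y_n^{(i)}\big\|.$$

Both are finite, because $\|y_n^{(i)}-x\|\le\|x_n^{(i-1)}-x\|+\lambda\sqrt{M_2}$. Also put $K:=I(I-1)M_3/2$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, Algorithm 3.1 satisfies*

$$\liminf_{n\to\infty}\sum_{i\in\mathcal I}\big\|x_n^{(i-1)}-x_n^{(i)}\big\|^2\le\frac{IM_1\lambda}{\alpha},\tag{5}$$

$$\liminf_{n\to\infty}\sum_{i\in\mathcal I}\big\|x_n^{(i-1)}-T^{(i)}x_n^{(i-1)}\big\|^2\le I\big(M_1+2\sqrt{M_2}M_4+M_2\lambda\big)\lambda,\tag{6}$$

$$\liminf_{n\to\infty}f(x_n)\le f^\star+\frac{IM_2\lambda}2+K\sqrt{\frac{IM_1\lambda}{\alpha}}.\tag{7}$$

These bounds imply those of [7, Theorem 3.1]. There, (7) is obtained under the further hypothesis that $\lim_n\|x_n^{(i-1)}-x_n^{(i)}\|$ exists for every $i$. Averaging makes that hypothesis unnecessary.

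*Proof.* Let $A(c_n):=\limsup_{m}\frac1m\sum_{n<m}c_n$. This functional is subadditive and dominates $\liminf_nc_n$. Moreover, $A(c_n)\le c$ whenever $c_n\le a_n-a_{n+1}+c$ with $a_n\ge0$.

In the notation of Lemma 3.1, firm nonexpansivity gives

$$\|y-x\|^2\le\|u-\lambda g-x\|^2-\|u-\lambda g-y\|^2\le\|u-x\|^2-\|u-y\|^2+M_1\lambda.$$

Put $Y_n:=\sum_i\|x_n^{(i-1)}-y_n^{(i)}\|^2$. Then (3) with $z=x$ shows that $A(R_n+\beta Y_n)\le\beta IM_1\lambda$. Hence $A(R_n)$ and $A(Y_n)$ are both at most $IM_1\lambda$. The first bound gives (5). The second gives (6), since $\|u-T^{(i)}u\|\le\|u-y\|+\lambda\sqrt{M_2}$.

Now take $z\in X^\star$. The right side of (4) is at most $2\lambda(f^{(i)}(z)-f^{(i)}(u))+M_2\lambda^2$, so (3) gives $A(F_n)\le f^\star+IM_2\lambda/2$. Furthermore,

$$f(x_n)\le F_n+M_3\sum_{i\in\mathcal I}\big\|x_n-x_n^{(i-1)}\big\|\le F_n+K\sqrt{R_n/\alpha}.$$

Apply $A$ and use $A(\sqrt{R_n})\le\sqrt{A(R_n)}$, which follows from concavity, to obtain (7). ∎

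### 3.2 *Diminishing step sizes*

**Assumption 3.2.** *The step sizes and subgradients satisfy*

- (C) *$\lambda_n\to0$ and $\sum_{n}\lambda_n=\infty$;*
- (G) *$\lambda_ng_n^{(i)}\to0$ for every $i\in\mathcal I$.*

**Theorem 3.2.** *Under Assumptions 2.1 and 3.2, there are a point $\bar x\in X^\star$ and indices $n_0<n_1<\cdots$ such that $x_{n_k}^{(i)}\rightharpoonup\bar x$ for every $i=0,1,\dots,I$.*

Condition (C) is the step-size rule of [7, Theorem 3.2]. Given (C), condition (G) holds whenever the $g_n^{(i)}$ are bounded, which is the property used in [7]. By Proposition 2.1(3), this is so if each $f^{(i)}$ is bounded on bounded sets, and in particular if $\dim H<\infty$.

*Proof.* Fix $z\in X^\star$ and write (2) as

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\beta\lambda_n\Delta_n,\tag{8}$$

where

$$\Delta_n:=\frac{R_n}{2\beta\lambda_n}+F_n-\sum_{i\in\mathcal I}f^{(i)}\big(z+\tfrac{\lambda_n}2g_n^{(i)}\big).$$

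We have $\liminf_n\Delta_n\le0$, since otherwise (8) and $\sum_n\lambda_n=\infty$ would drive $\|x_n-z\|^2$ to $-\infty$. As $(x_n)$ is bounded, there are an infinite set $N\subset\mathbb N$ and a point $\bar x\in H$ such that

$$\limsup\Delta_n\le0\quad\text{and}\quad x_n\rightharpoonup\bar x\qquad\text{along }N.\tag{9}$$

All limits below are taken along $N$. By (G) and continuity, the sum in $\Delta_n$ tends to $f(z)=f^\star$. Hence

$$\limsup\Big(\frac{R_n}{2\beta\lambda_n}+F_n\Big)\le f^\star.\tag{10}$$

Since $F_n$ is bounded below, (10) gives $R_n=O(\lambda_n)$, so $R_n\to0$. Consequently $x_n^{(i)}-x_n^{(i-1)}\to0$ and $x_n^{(i)}-y_n^{(i)}\to0$, and every $x_n^{(i)}$ converges weakly to $\bar x$. By (G), the points $v_n:=x_n^{(i-1)}-\lambda_ng_n^{(i)}$ satisfy $v_n\rightharpoonup\bar x$ and $v_n-T^{(i)}v_n=v_n-y_n^{(i)}\to0$. Demiclosedness gives $T^{(i)}\bar x=\bar x$ for each $i$, that is, $\bar x\in X$.

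Finally, weak lower semicontinuity of each $f^{(i)}$ and (10) give $f(\bar x)\le\liminf F_n\le f^\star$. Thus $\bar x\in X^\star$. ∎

The argument applies to *every* infinite set $N$ satisfying (9). This observation gives the counterpart of [7, Corollary 3.1].

**Corollary 3.1.** *Suppose that Assumption 2.1 and (C) hold and that some $f^{(j)}$ is strongly convex, so that $X^\star=\{z\}$. Then $x_n^{(i)}\to z$ for all $i\in\mathcal I$ if and only if (G) holds.*

*Proof.* If the iterates converge to $z$, the subgradients are bounded by Proposition 2.1(2), and (G) follows.

Conversely, assume (G), and let $N$ satisfy (9). Then $\bar x=z$. With $s^{(i)}\in\partial f^{(i)}(z)$ and $\mu$ the modulus of $f^{(j)}$,

$$F_n\ge f^\star+\sum_{i\in\mathcal I}\big\langle s^{(i)},x_n^{(i-1)}-z\big\rangle+\frac\mu2\big\|x_n^{(j-1)}-z\big\|^2.$$

The inner products tend to $0$ along $N$, so (10) forces $x_n^{(j-1)}\to z$ along $N$. Since $R_n\to0$ along $N$, we also have $a_{n+1}\to0$ along $N$, where $a_n:=\|x_n-z\|^2$.

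Fix $\varepsilon>0$. There are $\delta>0$ and $m\in\mathbb N$ such that $\Delta_n\ge\delta$ whenever $n\ge m$ and $a_{n+1}>\varepsilon$. Otherwise the indices with $a_{n+1}>\varepsilon$ would contain an infinite set satisfying (9), contrary to the previous paragraph. By (8),

$$a_{n+1}\le\max\{\varepsilon,\ a_n-2\beta\delta\lambda_n\}\qquad(n\ge m).$$

Because $\sum_n\lambda_n=\infty$, the sequence $(a_n)_{n\ge m}$ enters $[0,\varepsilon]$, and it then stays there. Thus $x_n\to z$. Now (2), (G), $\lambda_n\to0$, and the lower bound on $F_n$ give $R_n\to0$ along the whole sequence. Hence $x_n^{(i)}\to z$ for every $i$. ∎

## 4. A Counterexample without Condition (G)

**Proposition 4.1.** *In every infinite-dimensional real Hilbert space there are data satisfying Assumption 2.1 and (C), with $I=1$, $T^{(1)}$ firmly nonexpansive, and $f$ strongly convex, for which Algorithm 3.1 converges weakly to a point outside $X^\star$. The subgradients along this orbit are unique, and $(\lambda_ng_n^{(1)})_{n\in\mathbb N}$ is bounded.*

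These data meet all the stated hypotheses of [7, Theorem 3.2 and Corollary 3.1], and both conclusions fail. The example also shows that "tends to zero" in (G) cannot be relaxed to "is bounded".

*Proof.* Let $p,e_0,e_1,\dots$ be orthonormal, and let $B$ be the closed ball of radius $3$ about $0$. Take

$$X^{(1)}:=B,\qquad T^{(1)}:=P_B,\qquad\alpha:=\tfrac12,\qquad\lambda_n:=\frac2{n+5},\qquad x_0:=e_0.$$

Define

$$q_n(x):=3+\|x-e_n\|^2+(n+5)\big(\langle x,e_n-e_{n+1}\rangle-1\big),\qquad f(x):=\max\Big\{\|x-p\|^2,\ \sup_{n\in\mathbb N}q_n(x)\Big\}.$$

*The function.* Fix $a\in H$. Since $\langle a,e_n\rangle\to0$, for all large $n$ we have $\langle x,e_n-e_{n+1}\rangle\le\frac12$ throughout the ball $\|x-a\|\le\frac14$. Hence $q_n\to-\infty$ uniformly on that ball. So $f$ is locally a maximum of finitely many continuous functions, and it is finite and continuous. Also, $f-\|\cdot\|^2$ is a supremum of affine functions, so $f$ is strongly convex. Since $q_n(p)=-n\le0$, we have $f(p)=0$. Together with $f\ge\|\cdot-p\|^2$, this gives $X^\star=\{p\}$.

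*The orbit.* At the point $e_n$,

$$q_n(e_n)=3,\qquad\|e_n-p\|^2=2,\qquad q_m(e_n)\le-m\le0\quad(m\ne n).$$

Therefore $f=q_n$ near $e_n$, and $\partial f(e_n)=\{(n+5)(e_n-e_{n+1})\}$. If $x_n=e_n$, then $\lambda_ng_n^{(1)}=2(e_n-e_{n+1})$, so that

$$y_n^{(1)}=P_B(2e_{n+1}-e_n)=2e_{n+1}-e_n,\qquad x_{n+1}=P_B\big(\tfrac12e_n+\tfrac12y_n^{(1)}\big)=e_{n+1}.$$

By induction, $x_n=e_n$ and $\|\lambda_ng_n^{(1)}\|=2\sqrt2$ for all $n$. Thus $x_n\rightharpoonup0\notin X^\star$. ∎

## 5. Conclusion

For diminishing step sizes, the existence of a subsequence converging weakly to a solution follows from inequality (2) and a single choice of subsequence. Dividing the residual by the step size lets this subsequence deliver feasibility and optimality together. The only requirement on the subgradients is $\lambda_ng_n^{(i)}\to0$. This is automatic in finite dimensions, cannot be omitted in infinite dimensions, and characterizes strong convergence to the solution when one function is strongly convex.
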